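# Highways in maximum entropy GFlowNets

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum entropy generative flow network (GFN) chooses uniformly among the trajectories that build an object. On the hypergrid, this spreads the flow over the intermediate states. We ask whether the spreading survives small random defects: invalid states, duplicated actions, or soft Bellman residuals in the learned path counts. In dimensions two and three it does not, however weak the defects are. As the grid grows, a single set containing a vanishing fraction of the states carries almost all of the flow, for all targets at once. In dimension four and above, the flow withstands weak defects and collapses under strong ones. Small independent errors in the backward policy itself are harmless in every dimension.

## 1 INTRODUCTION

GFNs sample discrete objects by building them one action at a time (Bengio et al., 2021). The target fixes where the trajectories end, and the backward policy fixes how they get there. Mohammadpour et al. (2024) showed that trajectory entropy is maximized by choosing each parent in proportion to the number $n$ of paths that reach it. They proposed learning $\log n$ as a soft value function on the inverted Markov decision process (MDP). One benefit they report is better exploration of intermediate states, which they illustrate with an evenly spread flow on the two-dimensional hypergrid.

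The count $n$ depends on the whole past of a state, so a defect in the grid or in the recursion affects the policy far away. Does the flow stay spread when a small fraction of the states is defective?

With random defects, the backward trajectories form a directed polymer, and polymers are known to localize in low dimensions. This does not answer the question. Even without defects, the trajectories to *one* terminal state concentrate on a vanishing part of the grid. A GFN must serve every terminal state, and narrow corridors to different terminal states could fill the grid. We prove that they do not.

Our contributions are the following.

1. In dimensions two and three, arbitrarily weak independent defects create *highways*. These form one set of $o(N^d)$ states of the grid of side $N$, outside which the trajectory to any terminal state spends $o(N)$ expected steps (Theorem 1).
2. Duplicating the actions into an arbitrarily small fraction of the states makes the maximum entropy GFN explore a vanishing fraction of what the uniform backward policy explores (Corollary 1).
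3. In dimension four and above, strong defects create highways and weak defects do not (Theorems 1 and 2).
4. Small unbiased independent errors in the backward probabilities leave the flow nearly unchanged, uniformly in $N$ (Theorem 3). The instability therefore comes from passing errors through the recursion for $n$.

## 2 BACKGROUND AND NOTATION

The hypergrid is $\Lambda=\{0,\dots,N-1\}^d$, with $d\ge2$ fixed. The *level* of $x$ is $|x|=\sum_i x_i$. The agent starts at $0$ and either adds a unit vector $e_i$ or stops. We identify a terminal state with the point where the agent stopped. A *path* has increments in $\{e_1,\dots,e_d\}$, so a path in $\Lambda$ has at most $dN$ states. Inequalities between vectors hold coordinatewise. Constants $c,C>0$ never depend on $N$.

### 2.1 MAXIMUM ENTROPY GFNs

Let $w(x)\ge0$, $x\in\mathbb Z^d$, be weights. For a path $\gamma$ from $x$ to $y$, let $w(\gamma)$ be the product of the weights of its states other than $x$. Let $n(x,y)$ be the sum of $w(\gamma)$ over these paths, and let $n(y)=n(0,y)$. The path counts and the backward policy satisfy $n(0)=1$ and
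$$
n(x)=w(x)\sum_{i:x_i>0}n(x-e_i),\qquad q(x-e_i\mid x)=\frac{n(x-e_i)}{\sum_{j:x_j>0}n(x-e_j)}. \tag{1}
$$

A state $t$ is *reachable* if $n(t)>0$. The backward trajectory from such a state has law $Q_t(\gamma)=w(\gamma)/n(t)$. We set $Q_t=0$ for unreachable $t$, and write $Q_t(x)$ for the probability of visiting $x$. The Markov property gives
$$
Q_t(y)=\sum_{|x|=j}Q_t(x)Q_x(y),\qquad |y|\le j\le|t|. \tag{2}
$$
For each target distribution $p$ on the reachable states, there is a GFN with backward policy $q$ that samples $p$ exactly (Bengio et al., 2023). Its state marginal, or *flow*, is $\mu(x)=\sum_t p(t)Q_t(x)$.

A superscript $0$ refers to the clean grid, $w\equiv1$, where $q^0(x-e_i\mid x)=x_i/|x|$. A target is *flat* if $p(t)\le AN^{-d}$ for all $t$, with $A$ a constant. The hypergrid target of Mohammadpour et al. (2024) is flat with $A=26$. For flat targets the total flow $\sum_x\mu(x)$ is of order $N$, and the clean flow is spread in the following sense. All proofs not given in the text are in the appendix.

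**Proposition 1.** *Let $\nu(x)=\binom{|x|+d-1}{d-1}^{-1}$. For a flat target, $\mu^0(x)\le Ad^d\nu(x)$, and every $\mathcal H\subset\Lambda$ satisfies $\sum_{x\in\mathcal H}\mu^0(x)\le C|\mathcal H|^{1/d}$.*

Thus $o(N^d)$ states carry only $o(N)$ of the clean flow.

### 2.2 RANDOM DEFECTS

From now on the weights are i.i.d. with finite positive mean. Rescaling them does not change $q$, so we take $\mathbb Ew=1$. We assume that either $\mathbb P(w=0)>0$ or $\mathbb E|\log w|<\infty$. Up to rescaling, this covers three kinds of defect.

**Invalid states.** Each state other than $0$ is masked with probability $\varepsilon$. Then $w\in\{0,1\}$, and (1) is the exact maximum entropy backward policy of the masked MDP.

**Duplicated actions.** With probability $\varepsilon$, each action entering a given state has an equivalent copy. Then $w\in\{1,2\}$, and (1) is again exact.

**Learned counts.** Let $l$ be a table approximating $\log n^0$, with $l(0)=0$ and soft Bellman residuals
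$$
\omega(x)=l(x)-\log\sum_{i:x_i>0}\exp l(x-e_i).
$$
Then $\exp l$ solves (1) with $w=e^{\omega}$. Suppose that $l$ has density proportional to $\exp(-\sum_x\omega(x)^2/2s^2)$, which is the stationary law of Langevin training on the squared residual. The map $l\mapsto\omega$ is a bijection whose Jacobian is triangular with unit diagonal. The residuals are therefore i.i.d. $\mathcal N(0,s^2)$.

### 2.3 DIRECTED POLYMERS

The measure $Q_t$ is a point-to-point directed polymer with $d-1$ spatial dimensions. Its normalized partition function
$$
W(x,y)=n(x,y)/n^0(x,y),\qquad x\le y,
$$
has mean one. For $d\ge4$, weak disorder leaves a polymer diffusive (Imbrie and Spencer, 1988; Bolthausen, 1989). For $d\le3$, any disorder localizes its endpoint (Carmona and Hu, 2002; Comets et al., 2003) and makes its normalized partition function exponentially small (Comets and Vargas, 2006; Lacoin, 2010).

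Path localization was proved for certain bounded weights at low temperature by Chatterjee (2019), and for Gaussian disorder by Bates and Chatterjee (2020) and Bates (2021). The recent preprint arXiv:2612.47175 treats more general disorder. These results concern one polymer measure and overlap during a positive fraction of the time. We need one set for all endpoints and almost all times, with weights that may vanish.

## 3 FROM RANDOM DEFECTS TO HIGHWAYS

**Definition 1.** The model *has highways* if, for every $\alpha>0$ and all large $N$, there is a set $\mathcal H\subset\Lambda$, depending only on the weights, such that
$$
\mathbb E|\mathcal H|\le\alpha N^d\qquad\text{and}\qquad\max_{t\in\Lambda}\sum_{x\notin\mathcal H}Q_t(x)\le\alpha N .
$$

The second inequality gives $\sum_{x\notin\mathcal H}\mu(x)\le\alpha N$ for every target, even one chosen after seeing the defects. The name comes from the highways and byways problem of Hammersley and Welsh (1965).

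Our hypothesis is strong disorder in all directions:
$$
\max_{u\ge0,\ |u|=L}W(0,u)\longrightarrow0\quad\text{in probability as }L\to\infty. \tag{SD}
$$

**Proposition 2.** *Condition (SD) holds if $d\in\{2,3\}$ and $w$ is not constant. It holds in every dimension if $\mathbb E[w\log w]>\log d$.*

This is a version of known results, and the proof for $d\le3$ follows Lacoin (2010). We include it because we need uniformity in the direction and allow zero weights.

We now treat separately the states that some terminal state uses with substantial probability, and those that are used only with small probability.

### 3.1 Heavy states

Fix a nonempty deterministic set of *checkpoints* $\mathcal C\subset\Lambda$, and let $h(x)=\max_{t\in\mathcal C}Q_t(x)$. The sum of $h$ over a level drops when backward trajectories from different checkpoints merge, and the total drop is at most $|\mathcal C|$. The next lemma uses this budget in the spirit of Burton and Keane (1989). It holds for every choice of weights.

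**Lemma 1.** *Let $R\ge1$, $\lambda>0$ and $U\subset\Lambda$. Suppose that $z:U\to\Lambda$ satisfies $|z(x)|=|x|-R$ and $Q_x(z(x))\ge\lambda$ for all $x\in U$. Then*
$$
\sum_{x\in U}h(x)\le|z(U)|+R|\mathcal C|/\lambda .
$$

Choosing $z$ with a sparse image gives a bound that holds in every dimension and does not need (SD).

**Proposition 3.** *If $|\mathcal C|=O(N^{d-1})$, then $\mathbb E\sum_{x\in\Lambda}h(x)=o(N^d)$.*

### 3.2 Light states

Fix an integer $L\ge1$ and $\eta\in(0,1)$. Constants in this subsection may depend on $d$, $L$, $\eta$ and the law of $w$, but not on $t$. Let
$$
B_x=\{x+u:u\ge0,\ 1\le|u|\le L\}.
$$
Call $x$ *ordinary* if $W(x,x+u)\le\eta$ for all $u\ge0$ with $|u|=L$. Under (SD), most states are ordinary when $L$ is large.

Resampling the weights in $B_x$ multiplies the weight of the paths through an ordinary state $x$ by at least $1/\eta$ on average. If $n(t)$ barely changes, the flow through $x$ grows by a similar factor. Since the total flow is fixed, such states can carry only an $O(\eta)$ share of it. The idea that a polymer sees size-biased weights at rarely visited sites also appears in work on path localization (Bates and Chatterjee, 2020; arXiv:2612.47175).

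There are two difficulties. Resampling may open a blocked route and change $n(t)$ enormously. We also need a tail bound in order to treat all $t$ together.

For the first, fix $t$ and let $K(x)$ be the total weight of the paths from $0$ to $t$ that meet $B_x$, computed after replacing $w$ by $\max(w,1)$ on $B_x$. Put $\kappa(x)=K(x)/n(t)$, with $\kappa=0$ if $t$ is unreachable.

**Lemma 2.** *There is a constant $C_0$ such that, for every $\beta\in(0,1]$,*
$$
\mathbb P\big(|\{x\in\Lambda:\kappa(x)\ge\beta\}|\ge C_0N/\beta^2\big)\le e^{1-1/\beta}.
$$

This lemma leads to the tail bound.

**Proposition 4.** *Let $Y_t(\delta)$ be the sum of $Q_t(x)$ over the ordinary states with $|x|\le|t|-L$ and $Q_t(x)\le\delta$. There are $c,C,\delta_0>0$ such that, for all $N$, $t$ and $0<\delta\le\delta_0$,*
$$
\mathbb P\big(Y_t(\delta)\ge20\eta dN\big)\le C\exp(-c\delta^{-1/3}).
$$

### 3.3 One set for all targets

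The highways consist of the states that are not ordinary and the states that are heavy for some checkpoint. Each checkpoint gets its own threshold for heaviness, and Proposition 4 shows that low thresholds are rarely needed.

**Theorem 1.** *Under (SD), the model has highways. In particular, for $d\in\{2,3\}$, invalid states and duplicated actions create highways for every $\varepsilon\in(0,1)$, and learned counts create them for every $s>0$.*

**Remark 1.** With learned counts, the usual diagnostics do not reveal the collapse. The GFN samples its target exactly, and its entropy is nearly maximal. Indeed, the entropy lost on trajectories to $t$ is
$$
\mathrm{KL}(Q_t\|Q_t^0)=\sum_{x\ne0}Q_t(x)\omega(x)-\log\sum_\gamma Q_t^0(\gamma)\exp\sum_{x\in\gamma\setminus\{0\}}\omega(x).
$$
By Gaussian integration by parts, the first sum has mean $s^2\sum_{x\ne0}\mathbb E[Q_t(x)(1-Q_t(x))]\le s^2|t|$. The logarithm has nonnegative mean by Jensen's inequality. The expected loss is thus at most $s^2$ per step.

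## 4 WHEN THE FLOW STAYS SPREAD

This section gives three settings without a collapse. They change, in turn, the backward policy, the dimension, and the place where the errors enter.

### 4.1 The uniform backward policy

Duplicated actions do not affect the flow of the uniform backward policy, since all parents of a state have the same number of actions into it. That policy can therefore explore far better than the exact maximum entropy one.

**Corollary 1.** *Let $d\in\{2,3\}$, let actions be duplicated with probability $\varepsilon\in(0,1)$, and let the target be flat. In $N^{d-1}$ independent episodes, the expected number of distinct states visited is $o(N^d)$ for the maximum entropy GFN. It is at least $cN^d$ for the GFN with uniform backward policy.*

### 4.2 Weak defects

Let $\sigma^2=\operatorname{Var}w$ and $G_N=\sum_{k=1}^Nk^{-(d-1)/2}$. This sum is of order $\sqrt N$ for $d=2$, of order $\log N$ for $d=3$, and bounded for $d\ge4$. The next result uses the classical second moment expansion (Bolthausen, 1989; Sinai, 1995).

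**Theorem 2.** *For every $\alpha>0$ there is $c=c(\alpha,d)>0$ such that, if $\sigma^2G_N\le c$ and $N\ge1/c$, then*
$$
N^{-d}\sum_{t\in\Lambda}\mathbb E\sum_{x\in\Lambda}|Q_t(x)-Q_t^0(x)|\le\alpha N .
$$
*In particular, for $d\ge4$ and small enough $\sigma$, the model does not have highways.*

Arbitrarily weak defects therefore create highways exactly when $d\le3$. Even then, the collapse cannot begin before $N$ is of order $\sigma^{-4}$ for $d=2$, or $\exp(c/\sigma^2)$ for $d=3$.

### 4.3 Errors in the policy

Now suppose that the errors enter the backward probabilities directly. The backward trajectory is then a random walk in an independent space-time environment, and we use the martingale method familiar from that setting (Rassoul-Agha and Seppäläinen, 2005).

**Theorem 3.** *Let $\tilde q(\cdot\mid y)$, $y\in\Lambda\setminus\{0\}$, be independent random distributions on the parents of $y$, with mean $q^0(\cdot\mid y)$ and*
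$$
\mathbb E\sum_z\frac{(\tilde q(z\mid y)-q^0(z\mid y))^2}{q^0(z\mid y)}\le s^2<1 .
$$
*For every $d$, every $N$ and every deterministic flat target, the resulting flow $\tilde\mu$ satisfies*
$$
\mathbb E\sum_x|\tilde\mu(x)-\mu^0(x)|\le Ad^{d+1}\frac{s}{\sqrt{1-s^2}}\,N .
$$

## 5 CONCLUSION

Maximal trajectory entropy does not guarantee coverage of intermediate states. On large grids of dimension two or three, arbitrarily weak defects confine the flow to a sparse set, and no choice of target undoes this.

The closest geometric results are at zero temperature. For planar first-passage percolation, Ahlberg et al. (2022) proved that the infinite geodesics from the origin have density zero, and Dembin et al. (2024) obtained a polynomial rate. Brito et al. (2023) excluded backward infinite paths in limiting geodesic graphs in every dimension. For planar polymers, Janjigian and Rassoul-Agha (2020) and Janjigian et al. (2026) study coalescence of infinite paths. Theorem 1 is a positive-temperature counterpart of the density results, and it uses no planarity. At positive temperature the light states must also be controlled, and Theorem 2 shows that this can fail. Burda et al. (2009) found a related localization for the maximal entropy random walk on a diluted undirected lattice, where no terminal distribution is imposed.

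Our analysis gives no rate in Theorem 1 and does not locate the transition for $d\ge4$. The model of learned counts is tabular and uses the one-step residual. Mohammadpour et al. (2024) train a neural network with a trajectory loss, whose errors need not be independent. We do not know whether those errors behave as in Theorem 1 or as in Theorem 3.

## A PROOFS FOR SECTION 2 (BACKGROUND AND NOTATION)

**Proof of Proposition 1.** On the whole orthant, $\sum_iq^0(x\mid x+e_i)=(|x|+d)/(|x|+1)$. Hence
$$
\sum_i\nu(x+e_i)\,q^0(x\mid x+e_i)=\nu(x). \tag{3}
$$
Iterating gives $\sum_{|t|=k}\nu(t)Q_t^0(x)\le\nu(x)$ for every $k$. The grid has at most $dN$ levels, and $\nu\ge(dN)^{1-d}$ on it. This gives the first bound.

The sum of $\nu$ over a level is at most one, so $\sum_{x\in\mathcal H}\nu(x)\le k+C|\mathcal H|k^{1-d}$ for every integer $k\ge1$. For nonempty $\mathcal H$, take $k=\lceil|\mathcal H|^{1/d}\rceil$. ∎

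## B PROOFS FOR SECTION 3 (FROM RANDOM DEFECTS TO HIGHWAYS)

**Proof of Proposition 2.** There are at most $(L+1)^d$ choices of $u$. It suffices to show that, for fixed $\eta>0$, the probability $\mathbb P(W(0,u)>\eta)$ decays exponentially in $L=|u|$, uniformly in $u$.

If $\mathbb E[w\log w]>\log d$, taking the left derivative at $a=1$ shows that $d^{1-a}\mathbb Ew^a<1$ for some $a\in(0,1)$. Then
$$
\mathbb EW(0,u)^a\le n^0(u)^{1-a}(\mathbb Ew^a)^L\le(d^{1-a}\mathbb Ew^a)^L,
$$
and Markov's inequality applies.

Now let $d\le3$ and let $w$ be nonconstant. Put $\theta=u/L$, and let $S_0=0,S_1,\dots,S_L$ be the random walk that takes step $e_i$ with probability $\theta_i$. Write $g(v)$ for the probability that $S_{|v|}=v$. Since $u$ is a mode of $S_L$, we have $g(u)\ge(L+1)^{-d}$.

Let $\tilde{\mathbb P}$ have density $w(S)$ with respect to the product law of $S$ and the weights. Under $\tilde{\mathbb P}$ the walk keeps its law. Given the walk, the weights are independent, and those at $S_1,\dots,S_L$ are size-biased. For any event $E$ determined by the weights, $\mathbb E[W(0,u)\mathbf 1_{E^c}]=\tilde{\mathbb P}(E^c\mid S_L=u)$. Therefore
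$$
\mathbb P(W(0,u)>\eta)\le\mathbb P(E)+\eta^{-1}(L+1)^d\,\tilde{\mathbb P}(E^c). \tag{4}
$$
We construct $E$ so that both probabilities on the right are exponentially small.

*A local test.* Let $\hat x$ denote the first $d-1$ coordinates of $x-|x|\theta$. With probability at least $1/2$ we have $\|\hat S_k\|_\infty\le\sqrt k$, which leaves at most $9k$ values for $S_k$. By Cauchy–Schwarz, $\sum_{|v|=k}g(v)^2\ge1/(36k)$. Define
$$
V(v)=g(v)\mathbf 1\{1\le|v|\le\ell\},\qquad G=\sum_vV(v)^2\ge(\log\ell)/36 .
$$
We will choose $\ell$ large, so that in particular $G\ge1$, and then an integer $m$ large in terms of $\ell$. Neither depends on $u$, and we take $L\ge m$.

Let $J=\lfloor L/m\rfloor$. For $0\le j<J$ and $a\in\mathbb Z^{d-1}$, define the cell
$$
D_{j,a}=\{x\in\mathbb Z^d:jm<|x|\le(j+1)m,\ \|\hat x-a\sqrt m\|_\infty\le11\sqrt m\}.
$$
It has at most $529m^2$ states. Put $\xi(x)=\mathbf 1\{w(x)>1\}-\mathbb P(w>1)$ and $b=\mathbb E[w\xi]=\mathbb E(w-1)_+>0$. A cell $D$ *fires* if
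$$
X_D:=\sum_{x,y\in D}V(y-x)\xi(x)\xi(y)\ge b^2mG/4 .
$$
Under $\mathbb P$ the terms are orthogonal, so $\mathbb EX_D^2\le529m^2G$. A cell thus fires with probability at most $\epsilon_\ell:=16\cdot529/(b^4G)$. This tends to zero as $\ell\to\infty$, uniformly in $u$.

*The test detects the walk.* Let $a_j=\lfloor\hat S_{jm}/\sqrt m\rfloor$ and $D=D_{j,a_j}$. Work under $\tilde{\mathbb P}$, conditionally on the walk and the weights up to level $jm$. By Kolmogorov's inequality, the next $m$ states of the walk lie in $D$ except with probability $1/200$.

Consider
$$
I=\sum_{jm<i<k\le(j+1)m}V(S_k-S_i).
$$
Its mean is at least $(m-\ell)G$. Grouped by $i$, it is a sum of $m$ terms in $[0,\ell]$, and terms at distance at least $\ell$ are independent. Its variance is therefore at most $2m\ell^3$. For large $m$, we get $I\ge mG/2$ except with probability $1/200$.

Fix a walk with both properties. On $D$ write $\xi=b\mathbf 1_S+\zeta$, where the $\zeta(x)$ are independent and centered, with variance at most one. Then
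$$
X_D-b^2I=b\sum_{x\in D}f(x)\zeta(x)+\sum_{x,y\in D}V(y-x)\zeta(x)\zeta(y),
$$
where $f(x)=\sum_{y\in S\cap D}(V(y-x)+V(x-y))$. We have $f\le2\ell$ and $\sum_x f(x)\le2\ell m$. For large $m$, the right side thus has second moment at most $4\ell^2m+529m^2G\le2\cdot529m^2G$. The cell fails to fire with probability at most $2\epsilon_\ell$.

Once $\epsilon_\ell\le1/10$, each cell $D_{j,a_j}$ fires with conditional probability at least $3/4$. By Hoeffding's inequality, at least $J/2$ of them fire, except with $\tilde{\mathbb P}$-probability $e^{-J/8}$.

*The event $E$.* The variables $\|\hat S_{(j+1)m}-\hat S_{jm}\|_1/\sqrt m$ are independent. By Hoeffding's lemma, the means of their exponentials are bounded by an absolute constant. Hence $\sum_j\|a_{j+1}-a_j\|_1\le C_1J$ except with probability $e^{-J}$. At most $C_2^J$ sequences $(a_j)_{j<J}$ with $a_0=0$ satisfy this bound. Here $C_1$ and $C_2$ are absolute constants.

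Let $E$ be the event that at least $J/2$ cells fire along some such sequence. Then $\tilde{\mathbb P}(E^c)\le e^{-J}+e^{-J/8}$. Cells with different $j$ are disjoint, so $\mathbb P(E)\le(2C_2\sqrt{\epsilon_\ell})^J\le e^{-J}$ for large $\ell$. Now apply (4). ∎

**Proof of Lemma 1.** For $y\in\Lambda$, let $U_y=z^{-1}(y)$ and
$$
r(y)=\sum_{x\in\Lambda,\ |x|=|y|+R}h(x)\big(Q_x(y)-\lambda\mathbf 1\{x\in U_y\}\big)+\lambda\mathbf 1\{U_y\ne\emptyset\}.
$$
All terms are nonnegative. The set $U_y$ lies in one level, so $\sum_{x\in U_y}Q_t(x)\le1$. By (2), $Q_t(y)\le r(y)$ for every checkpoint $t$ with $|t|\ge|y|+R$. Hence
$$
h(y)\le r(y)+\sum_{t\in\mathcal C}Q_t(y)\mathbf 1\{|y|>|t|-R\}.
$$
Summing over $y$ gives
$$
\sum_yh(y)\le\sum_xh(x)-\lambda\sum_{x\in U}h(x)+\lambda|z(U)|+R|\mathcal C|,
$$
which is the claim. ∎

**Proof of Proposition 3.** We treat the two alternatives of Section 2.2 separately.

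*Case $\mathbb E|\log w|<\infty$.* Fix an integer $r\ge1$, and put $R=dr$ and $U_0=\{x\in\Lambda:\min_ix_i\ge R\}$. For $x\in U_0$, set $z_i(x)=r\lfloor x_i/r\rfloor$ for $i<d$, and determine $z_d(x)$ by $|z(x)|=|x|-R$. Writing $\mathbf e=(1,\dots,1)$, we have
$$
x-R\mathbf e\le z(x)\le x,\qquad|z(U_0)|\le N\lceil N/r\rceil^{d-1}.
$$

Let $f(x)=\mathbb E\log n(x)-|x|\,\mathbb E\log w$. Then $f(0)=0$, and $f$ is nondecreasing in each coordinate by (1). Since $\mathbb En(x)\le d^{|x|}$, Jensen's inequality gives $f\le CN$ on $\Lambda$. For any fixed path $\gamma$ from $z(x)$ to $x$, we have $Q_x(z(x))\ge n(z(x))w(\gamma)/n(x)$. Therefore
$$
\sum_{x\in U_0}\mathbb E[-\log Q_x(z(x))]\le\sum_{x\in U_0}\big(f(x)-f(x-R\mathbf e)\big)\le dRN^{d-1}\cdot CN,
$$
because all but at most $dRN^{d-1}$ of the terms $f(x)$ cancel.

Take $\lambda=N^{-1/2}$ and $U=\{x\in U_0:Q_x(z(x))\ge\lambda\}$. Markov's inequality gives $\mathbb E|\Lambda\setminus U|=O(RN^d/\log N)$. Since $h\le1$, Lemma 1 yields
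$$
\limsup_{N\to\infty}N^{-d}\,\mathbb E\sum_xh(x)\le r^{1-d}.
$$
Let $r\to\infty$.

*Case $\varepsilon:=\mathbb P(w=0)>0$.* For reachable $x\ne0$, let $a(x)$ be its parent with the largest $n$, breaking ties by index. This parent is reachable, and $q(a(x)\mid x)\ge1/d$. Fix $R$, and apply Lemma 1 with $U$ the set of reachable states of level at least $R$, with $z$ the $R$-fold iterate $a^R$, and with $\lambda=d^{-R}$. Since $h$ vanishes on unreachable states,
$$
\sum_xh(x)\le|z(U)|+Rd^R|\mathcal C|+R^d .
$$

Let $F_k(y)$ be the set of reachable $x\in\Lambda$ of level $|y|+k$ with $a^k(x)=y$. Then $y\in z(U)$ exactly when $F_R(y)\ne\emptyset$. Fix $K\ge1$. Since $\sum_y\sum_{k<R}|F_k(y)|\le RN^d$, at most $2N^d/K$ states $y$ have $|F_k(y)|>K$ for at least $R/2$ indices $k<R$.

The set $F_k(y)$ is determined by the weights up to level $|y|+k$. If $|F_k(y)|\le K$, then with conditional probability at least $\varepsilon^{dK}$ all children of its states have weight zero. In that case all later sets are empty. So the probability that $F_R(y)\ne\emptyset$ while $|F_k(y)|\le K$ for at least $R/2$ indices $k<R$ is at most $(1-\varepsilon^{dK})^{R/2}$. Thus
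$$
N^{-d}\,\mathbb E|z(U)|\le2/K+(1-\varepsilon^{dK})^{R/2}.
$$
Let $N$, then $R$, then $K$ tend to infinity. ∎

For the next two proofs, let $B=|B_x|$ and fix $M\ge1$ so large that
$$
\mathbb E[w\mathbf 1\{w\le M\}]^L\,\mathbb P(w\le M)^B\ge\tfrac12,\qquad b:=\mathbb P(1\le w\le M)^B>0. \tag{5}
$$
This is possible because $\mathbb Ew=1$. Note that a path has at most $L$ states in $B_x$.

**Proof of Lemma 2.** Let $J=\lfloor1/\beta\rfloor$ and $\beta_i=(1/\beta+iM^L)^{-1}$ for $0\le i\le J$. Then $\beta_i\ge\beta_*:=\beta/(1+M^L)$. Put $m=\lceil e\,2^BBdN/(b\beta_*)\rceil$, and let $E_i$ be the event that at least $(J-i)m$ states of $\Lambda$ have $\kappa\ge\beta_i$. The event $E_J$ is certain, and $Jm\le C_0N/\beta^2$ for a suitable $C_0$. It suffices to show that $\mathbb P(E_i)\le e^{-1}\mathbb P(E_{i+1})$ for $i<J$.

Let $\rho(x)$ be the $Q_t$-probability of meeting $B_x$, so that $\sum_x\rho(x)\le BdN$. Let $w'$ be an independent copy of the weights. Define $w^{(x)}$ to be $\max(w,w')$ on $B_x$ and $w$ elsewhere. The law of $w^{(x)}$ is at most $2^B$ times the law of $w$.

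On $E_i$, the state $t$ is reachable. Rank the states by decreasing $\kappa$, breaking ties in a fixed order. Let $x$ be one of the $m$ states whose rank lies in $((J-i-1)m,(J-i)m]$, so that $\kappa(x)\ge\beta_i$.

With probability $b$ we have $1\le w'\le M$ on $B_x$. In that case, the paths meeting $B_x$ have total $w^{(x)}$-weight between $K(x)$ and $M^LK(x)$. Passing to $w^{(x)}$ therefore multiplies $n(t)$ by at most $1+M^L\kappa(x)$, and it decreases no $K(y)$. The new value of $\rho(x)$, and the new value of $\kappa(y)$ for every $y$ ranked before $x$, are thus at least
$$
\frac{\kappa(x)}{1+M^L\kappa(x)}\ge\beta_{i+1}.
$$
In particular, $w^{(x)}\in E_{i+1}$. Summing over $x$ gives
$$
mb\beta_*\,\mathbb P(E_i)\le\sum_{x\in\Lambda}\mathbb E\big[(\rho(x)\mathbf 1_{E_{i+1}})(w^{(x)})\big]\le2^BBdN\,\mathbb P(E_{i+1}).
$$
The choice of $m$ finishes the proof. ∎

**Proof of Proposition 4.** Put $\beta=\delta^{1/3}$, and choose $\delta_0$ so that $M^L\beta\le1/2$ and $C_0\beta\le\eta d$. The function $\phi(s)=\min(s,(2\delta-s)_+)$ is 1-Lipschitz, is at most $\min(s,\delta)$, and equals $s$ on $[0,\delta]$. Define
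$$
Y=\sum_{x\in\Lambda,\ |x|\le|t|-L}\phi(Q_t(x))\,\mathbf 1\{x\text{ is ordinary}\}.
$$
Then $Y_t(\delta)\le Y\le dN$, and $Y=0$ if $t$ is unreachable. Call $x$ *stable* if $t$ is reachable and $\kappa(x)<\beta$.

Fix $x$ with $|x|\le|t|-L$, and resample the weights in $B_x$. Primes denote quantities computed from the new weights $w'$. Let $T$ be the event that $w'\le M$ on $B_x$.

*Resampling barely changes $Y$.* Suppose that $x$ is stable and $T$ holds. The old and new weights of a path meeting $B_x$ both lie between zero and $M^L$ times its contribution to $K(x)$. Summing over paths from $0$ to $t$,
$$
\sum_\gamma|w'(\gamma)-w(\gamma)|\le M^L\beta\,n(t)\le n(t)/2 .
$$
It follows that $0<n'(t)\le2n(t)$ and $\sum_y|Q_t'(y)-Q_t(y)|\le2M^L\beta dN$. Whether $y$ is ordinary can change only if $B_y$ meets $B_x$, which holds for at most $B^2$ states. Hence
$$
|Y'-Y|\le\Delta:=(2dM^L+B^2)\beta N .
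$$

*Resampling raises the flow through an ordinary state.* A path through $x$ meets $B_x$ in exactly its next $L$ states. The total weight of these paths is
$$
\sum_{u\ge0,\ |u|=L}c_uW(x,x+u),\qquad c_u=n(x)\,n^0(x,x+u)\,n(x+u,t),
$$
and the $c_u$ do not depend on the weights in $B_x$. If $x$ is ordinary and $t$ is reachable, then $Q_t(x)\le\eta\sum_uc_u/n(t)$. By (5), $\mathbb E[W'(x,x+u)\mathbf 1_T\mid w]\ge1/2$. So if $x$ is stable and ordinary and $Y\ge a$, then
$$
\mathbb E\big[Q_t'(x)\mathbf 1\{Y'\ge a-\Delta\}\mid w\big]\ge\frac{\sum_uc_u}{4n(t)}\ge\frac{Q_t(x)}{4\eta}.
$$
Since $w'$ has the same law as $w$,
$$
\mathbb E[Q_t(x);\ x\text{ stable and ordinary},\ Y\ge a]\le4\eta\,\mathbb E[Q_t(x);\ Y\ge a-\Delta]. \tag{6}
$$

*The tail.* By Lemma 2, outside an event of probability $e^{1-1/\beta}$, the unstable states contribute at most $\delta C_0N/\beta^2\le\eta dN$ to $Y$. Summing (6) over $x$ therefore gives
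$$
a\,\mathbb P(Y\ge a)\le\mathbb E[Y;\ Y\ge a]\le5\eta dN\,\mathbb P(Y\ge a-\Delta)+dNe^{1-1/\beta}.
$$
For $a\ge10\eta dN$, this implies
$$
\mathbb P(Y\ge a)\le\tfrac12\,\mathbb P(Y\ge a-\Delta)+\frac{e^{1-1/\beta}}{10\eta}.
$$
We iterate this as in tail bounds for size bias couplings (Arratia and Baxendale, 2015). Starting from $a=20\eta dN$, it can be applied at least $\lfloor10\eta dN/\Delta\rfloor\ge c/\beta-1$ times. Hence $\mathbb P(Y\ge20\eta dN)\le Ce^{-c/\beta}$, after adjusting $c$. ∎

**Proof of Theorem 1.** Fix $\alpha\in(0,1)$ and put $\eta=\alpha/(80d)$. By (SD), choose $L$ so that a state fails to be ordinary with probability at most $\alpha/4$. Let $D=\lceil\alpha N/4\rceil$, and take as checkpoints the states of $\Lambda$ whose level is a multiple of $D$. Then $|\mathcal C|\le(4d/\alpha+1)N^{d-1}$.

Let $j_0$ be an integer with $2^{-j_0}\le\delta_0$. For $t\in\mathcal C$, let $j(t)$ be the least $j\ge j_0$ with $Y_t(2^{-j})\le\alpha N/4$. It exists because $Y_t(\delta)=0$ for small $\delta$. Define
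$$
\mathcal H=\{x\in\Lambda:x\text{ is not ordinary}\}\ \cup\ \bigcup_{t\in\mathcal C}\{x:Q_t(x)>2^{-j(t)}\}.
$$

By construction, $\sum_{x\notin\mathcal H}Q_t(x)\le\alpha N/4+L$ for every checkpoint $t$. A backward trajectory from any reachable state meets a checkpoint in fewer than $D$ steps. By the Markov property, every $t\in\Lambda$ satisfies
$$
\sum_{x\notin\mathcal H}Q_t(x)\le D+\alpha N/4+L\le\alpha N
$$
for large $N$.

The checkpoints with $j(t)=j_0$ together add at most $2^{j_0}\sum_xh(x)$ states to $\mathcal H$. A checkpoint with $j(t)=j>j_0$ adds at most $2^jdN$ states, and it satisfies $Y_t(2^{-(j-1)})>\alpha N/4=20\eta dN$. Proposition 4 gives
$$
\mathbb E|\mathcal H|\le\frac{\alpha N^d}4+2^{j_0}\,\mathbb E\sum_xh(x)+C\,dN|\mathcal C|\sum_{j>j_0}2^j\exp\big(-c\,2^{(j-1)/3}\big).
$$
Choose $j_0$, independently of $N$, so that the last term is at most $\alpha N^d/4$. The middle term is then $o(N^d)$ by Proposition 3. This proves the first statement, and the second follows from Proposition 2. ∎

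## C PROOFS FOR SECTION 4 (WHEN THE FLOW STAYS SPREAD)

**Proof of Corollary 1.** By Theorem 1, for every $\alpha>0$ and large $N$, the maximum entropy GFN visits at most $\mathbb E|\mathcal H|+N^{d-1}\cdot\alpha N\le2\alpha N^d$ distinct states in expectation.

Let $\mu^{\mathrm u}$ be the flow of the uniform backward policy. Call $x$ *interior* if all its coordinates are positive. The backward trajectory from $t\ge x$ visits an interior state $x$ with probability $n^0(x,t)d^{-|t-x|}$. These probabilities sum to at most one as $t$ ranges over a level. Hence $\mu^{\mathrm u}(x)\le AdN^{1-d}$, and $x$ is visited in some episode with probability at least
$$
1-\exp(-N^{d-1}\mu^{\mathrm u}(x))\ge\frac{N^{d-1}\mu^{\mathrm u}(x)}{1+Ad}.
$$
A trajectory to $t$ has at least $\min_it_i$ interior states. For a flat target and large $N$, we have $\min_it_i\ge N/(4dA)$ with probability at least $1/2$. The interior flow is thus at least $N/(8dA)$, and summing over interior $x$ finishes the proof. ∎

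**Proof of Theorem 2.** Fix $\tau>0$, and call $u\ne0$ *$\tau$-balanced* if $\min_iu_i\ge\tau|u|$. Constants in this proof depend only on $\tau$ and $d$.

Let $u\in\Lambda$ be $\tau$-balanced, and define $g$ from $\theta=u/|u|$ as in the proof of Proposition 2. The standard local bounds for the multinomial distribution give
$$
g(u)\ge c|u|^{-(d-1)/2},\qquad g(v)\le C|v|^{-(d-1)/2}\quad(1\le|v|\le|u|).
$$
In particular, $\Gamma:=\sum_{1\le|v|\le|u|}g(v)^2\le CG_N$.

For two paths from $0$ to $u$, we have $\mathbb E[w(\gamma)w(\gamma')]=(1+\sigma^2)^{|\gamma\cap\gamma'|-1}$. Expanding over subsets of their common intermediate states gives
$$
\mathbb EW(0,u)^2=(1+\sigma^2)\sum_{k\ge0}\sigma^{2k}\sum_{x_1,\dots,x_k}g(u)^{-2}\prod_{j=0}^kg(x_{j+1}-x_j)^2 .
$$
The inner sum is over chains of distinct points $0=x_0\le x_1\le\dots\le x_{k+1}=u$, and it equals one for $k=0$. One of the $k+1$ gaps has length at least $|u|/(k+1)$, so its factor is at most $C(k+1)^{d-1}g(u)^2$. The position of this gap and the other $k$ gaps determine the chain. The inner sum is therefore at most $C(k+1)^d\Gamma^k$. When $\sigma^2G_N$ is small, we conclude that
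$$
\mathbb E|W(0,u)-1|\le\sqrt{\operatorname{Var}W(0,u)}\le C\sigma\sqrt{G_N}. \tag{7}
$$

For $0\le x\le t$ we have $W(0,t)Q_t(x)=Q_t^0(x)W(0,x)W(x,t)$, also when $t$ is unreachable. The last two factors are independent with mean one. Hence
$$
\mathbb E\sum_x|Q_t(x)-Q_t^0(x)|\le dN\,\mathbb E|W(0,t)-1|+\sum_xQ_t^0(x)\big(\mathbb E|W(0,x)-1|+\mathbb E|W(x,t)-1|\big).
$$

Suppose that $t$ is $2\tau$-balanced. Under $Q_t^0$ the steps come in uniformly random order. By Hoeffding's inequality for sampling without replacement, the sum of the first $k$ steps fails to be $\tau$-balanced with probability at most $de^{-2\tau^2k}$. The same holds for the last $k$ steps. Using (7) for balanced increments and the bound $2$ otherwise, the right side above is at most $C\sigma\sqrt{G_N}\,N+C$.

The fraction of $t\in\Lambda$ that are not $2\tau$-balanced is at most $d(2\tau d+1/N)$, and each contributes at most $2dN$. Choosing $\tau$ and then $c$ small proves the inequality.

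Finally, let $d\ge4$, and take $\sigma$ so small that the inequality holds with $\alpha=1/2$ for all large $N$. The uniform target has total clean flow at least $N$. By Proposition 1 and Jensen's inequality, every random set $\mathcal H$ satisfies
$$
N^{-d}\sum_t\mathbb E\sum_{x\notin\mathcal H}Q_t(x)\ge N/2-C(\mathbb E|\mathcal H|)^{1/d}.
$$
This rules out highways. ∎

**Proof of Theorem 3.** Let $K=(Ad^d)^2/(1-s^2)$. We prove by downward induction on the level that
$$
\mathbb E(\tilde\mu(x)-\mu^0(x))^2\le s^2K\nu(x)^2,\qquad\mathbb E\tilde\mu(x)^2\le K\nu(x)^2. \tag{8}
$$

Fix $x$ and put $f(y)=Q_y^0(x)$. On level $|x|$, this is the indicator of $x$. For $y\in\Lambda$ with $|y|>|x|$, it satisfies $f(y)=\sum_zq^0(z\mid y)f(z)$, and we define
$$
\zeta(y)=\sum_z\tilde q(z\mid y)f(z)-f(y),\qquad v(y)=\sum_zq^0(z\mid y)f(z)^2-f(y)^2\ge0 .
$$
Then $\mathbb E\zeta(y)=0$. Since $\zeta(y)=\sum_z(\tilde q(z\mid y)-q^0(z\mid y))(f(z)-f(y))$, Cauchy–Schwarz gives $\mathbb E\zeta(y)^2\le s^2v(y)$. By (3),
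$$
\sum_{|y|>|x|}\nu(y)v(y)\le\sum_{|z|\ge|x|}\nu(z)f(z)^2-\sum_{|y|>|x|}\nu(y)f(y)^2=\nu(x),
$$
where all sums are over $\Lambda$.

Telescoping $f$ along a backward trajectory of $\tilde q$, down to level $|x|$, gives
$$
\tilde\mu(x)-\mu^0(x)=\sum_{|y|>|x|}\tilde\mu(y)\zeta(y).
$$
The flow $\tilde\mu(y)$ depends only on the policy at levels above $|y|$, so the terms are centered and orthogonal. By the induction hypothesis and $\nu(y)\le\nu(x)$,
$$
\mathbb E(\tilde\mu(x)-\mu^0(x))^2\le s^2K\nu(x)\sum_{|y|>|x|}\nu(y)v(y)\le s^2K\nu(x)^2 .
$$
At the top level the sum is empty, which starts the induction. Proposition 1 gives $\mu^0(x)^2\le(1-s^2)K\nu(x)^2$, and adding this proves the second bound in (8).

To finish, take square roots in the first bound of (8) and use $\sum_{x\in\Lambda}\nu(x)\le dN$. ∎
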